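# A distributed optimization algorithm with inequality constraints: a short convergence proof under detailed balance, and counterexamples without it

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yang, Yu and Gao proposed a continuous-time algorithm for constrained optimization by heterogeneous linear agents. Their main theorem asserts that the outputs converge to the optimum on every strongly connected digraph, for every gain and every initial value. This statement is false: on one fixed six-agent problem it fails for every gain. We show that it holds at full strength on a given digraph if and only if that digraph is detailed-balanced. The convergence proof rests on a single convexity inequality and needs neither Lagrange multipliers nor an invariance principle. On an arbitrary strongly connected digraph, we prove exponential convergence under Slater's condition when the gain exceeds a threshold that depends on the problem and on a bound for the initial value. The dependence on this bound cannot be removed in general.

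**Key-Words:** Asymptotic convergence, Detailed balance, Weight-unbalanced digraphs, Multi-agent systems, Distributed optimization

## 1 Introduction

In distributed optimization, agents minimize a sum of private costs by exchanging information with their neighbors. Many continuous-time algorithms for this task descend from the saddle-point dynamics of [2], which were applied to undirected networks in [3].

Directed networks are harder. In [4], the authors showed that these dynamics can fail on a weight-balanced digraph with zero costs. They restored convergence through a large gain and a change of variables. In [5], imbalance was handled by estimating a left eigenvector of the Laplacian online. In [6], gain conditions for unbalanced digraphs were derived by dissipativity. These three works treat unconstrained problems.

For inequality constraints, the gradient dynamics of the augmented Lagrangian of [7] were shown in [8] to be semi-globally exponentially stable when the active constraint gradients are independent. In [9], Hoffman's error bound was used to handle a continuum of equilibria. Discrete augmented Lagrangian methods have also been analyzed when no multiplier exists, [10], [11]. These works rely on a saddle-point structure, which a digraph generally destroys.

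In [1], Yang, Yu and Gao combined the estimator of [5], the feedback of [12] and an augmented multiplier update. Their Theorem 1 claims convergence for every strongly connected digraph, every gain α > 0 and every initial value. **That theorem is false as stated, so it has no proof at full strength.** This paper determines the graphs on which it is true and proves it there. The algorithm is left unchanged, and the contributions are as follows.

(1) On detailed-balanced digraphs, the full conclusion holds under the assumptions of [1] (Theorem 1). The proof dispenses with the KKT conditions, the equilibrium analysis and the LaSalle argument of [1]. It also covers problems without Lagrange multipliers, which those assumptions permit.

(2) On any strongly connected digraph, under Slater's condition, the outputs converge exponentially from any given bounded set of initial values once α is large enough (Theorem 2).

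(3) One problem satisfying Slater's condition defeats every gain (Theorem 3). Moreover, every strongly connected digraph without detailed balance admits a problem and a gain for which convergence fails (Theorem 4). In contrast to [4], both examples have strongly convex costs.

Section 2 collects preliminaries and Section 3 states the problem. Section 4 proves convergence, Section 5 gives the counterexamples, and Section 6 concludes. No lemma of [1] is assumed.

## 2 Preliminaries

### 2.1 Notations

We write $|\cdot|$ for the Euclidean norm, $\mathrm{col}$ for stacking, $\mathbf 1$ for a vector of ones, and $v^+$ for the componentwise positive part. An $N\times N$ matrix acts blockwise on stacked vectors, so Kronecker products are omitted. The letter $c$ denotes a positive constant that may change between occurrences.

### 2.2 Convex Analysis and Projection

We use two standard facts, [13]. First, for a nonempty closed convex set $M$ in a Euclidean space, $\frac12\mathrm{dist}(v,M)^2$ has gradient $v-\mathcal P_M(v)$, where $\mathcal P_M$ is the projection. Second, if a differentiable convex program with finitely many inequality constraints has a strictly feasible point, then its set of KKT multipliers at a minimizer is nonempty and compact. These facts and the next lemma are needed only for Theorem 2.

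**Lemma 1** (Hoffman, [14]) If $M=\{v\ge0: Qv=q\}$ is nonempty, there is $c$ such that $\mathrm{dist}(v,M)\le c|Qv-q|$ for all $v\ge0$.

### 2.3 Graph Theory

Let $\mathcal G$ be a strongly connected digraph with weights $a_{ij}\ge0$ and Laplacian $(Lv)_i=\sum_j a_{ij}(v_i-v_j)$. By the Perron–Frobenius theorem, there is a unique positive $\xi$ with $\xi^\top L=0$ and $\sum_i\xi_i=1$. Put $\Xi=\mathrm{diag}(\xi)$. For stacked vectors define

$$\langle v,w\rangle=\sum_i\xi_iv_i^\top w_i,\qquad \|v\|^2=\langle v,v\rangle. \tag{1}$$

The orthogonal projection onto consensus is $(Pv)_i=\sum_j\xi_jv_j$, and $PL=LP=0$.

The graph is *detailed-balanced* if $\xi_ia_{ij}=\xi_ja_{ji}$ for all $i,j$, that is, if $L$ is self-adjoint for (1). Such graphs arise by multiplying the rows of a symmetric adjacency matrix by positive numbers. They can be weight-unbalanced, but they have no one-way links.

**Lemma 2** There is $\sigma\in(0,1]$ such that

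$$\langle v,Lv\rangle\ge\sigma\|v-Pv\|^2, \tag{2}$$

$$0<(e^{-Lt})_{ii}\le1,\qquad \big|1/(e^{-Lt})_{ii}-1/\xi_i\big|\le ce^{-\sigma t}\quad(t\ge0). \tag{3}$$

**Proof 1** Since $\xi^\top L=0$, we have $\langle v,Lv\rangle=\frac12\sum_{i,j}\xi_ia_{ij}|v_i-v_j|^2$. This form vanishes only at consensus, which gives (2). It follows that $\|e^{-Lt}v-Pv\|\le e^{-\sigma t}\|v\|$. As $e^{-Lt}$ is a stochastic matrix with positive diagonal, (3) follows. ∎

## 3 Problem formulation

Agent $i\in\{1,\dots,N\}$ has the dynamics

$$\dot x_i=A_ix_i+B_iu_i,\qquad y_i=C_ix_i\in\mathbb R^d. \tag{4}$$

All outputs should approach the solution $y^*$ of

$$\min_{s\in\mathbb R^d}\ \sum_if_i(s)\quad\text{s.t.}\quad g_i(s)\le0,\quad i=1,\dots,N, \tag{5}$$

where $g_i:\mathbb R^d\to\mathbb R^{r_i}$. As in [1], the problem is feasible and the following assumptions hold.

**Assumption 1** $\mathcal G$ is strongly connected.

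**Assumption 2** Each $f_i$ is strongly convex, and each component of $g_i$ is convex.

**Assumption 3** Each $f_i$ and $g_i$ has a Lipschitz derivative.

**Assumption 4** $(A_i,B_i)$ is controllable and $\mathrm{rank}(C_iB_i)=d$.

Fix a common strong convexity constant $m\in(0,1]$. For $y=\mathrm{col}(y_i)$, let $f(y)=\sum_if_i(y_i)$ and $g(y)=\mathrm{col}(g_i(y_i))$, and let $J(y)$ be the block-diagonal Jacobian of $g$. We also write $y^*$ for $\mathrm{col}(y^*,\dots,y^*)$. It is the unique minimizer of $f$ subject to $Ly=0$ and $g(y)\le0$.

**Remark 1** These assumptions do not guarantee KKT multipliers. For example, minimizing $(s-1)^2$ subject to $s^2\le0$ admits none.

## 4 Convergence of the Distributed Continuous-Time Algorithm

By Assumption 4 there are matrices with $C_iB_i\Psi_i=I_d$ and $C_iB_i\Upsilon_i=C_iA_i$. The algorithm of [1] sets $u_i=-\Upsilon_ix_i+\Psi_iv_i$, so that $\dot y_i=v_i$. It chooses $v_i$ to produce the closed loop

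$$\begin{aligned}
\dot y&=-Z(t)^{-1}\nabla f(y)-J(y)^\top\bar\mu-\alpha Ly-L\eta,\\
\dot\eta&=\alpha Ly,\\
\dot\mu&=\bar\mu-\mu,\qquad \bar\mu=(\mu+g(y))^+.
\end{aligned} \tag{6}$$

Here $Z=\mathrm{diag}(z_i^i)$, where $\dot z=-Lz$ and $z_i(0)$ is the $i$th unit vector of $\mathbb R^N$. Thus $z_i^i=(e^{-Lt})_{ii}$ obeys (3). System (6) is equation (8) of [1]. Its right side is locally Lipschitz, and $\mu(0)\ge0$ implies $\mu(t)\ge0$ because $\dot\mu\ge-\mu$.

**Remark 2** Let $\tilde y,\tilde\eta$ be the deviations from an equilibrium. Equations (16) and (21) of [1] replace $\Xi L$ by its symmetric part in bilinear expressions in $\tilde y$ and $\tilde\eta$. This drops the term $-\tilde y^\top(\Xi L-L^\top\Xi)\tilde\eta$, which vanishes identically only under detailed balance. The same obstruction was noted for balanced digraphs in [4].

### 4.1 Detailed-Balanced Digraphs

Write $\zeta=(\eta,\mu)$ and $\theta=(y,\zeta)$. Use the inner product $\langle\cdot,\cdot\rangle_\alpha$ with norm

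$$\|\theta\|_\alpha^2=\|y\|^2+\alpha^{-1}\|\eta\|^2+\|\mu\|^2.$$

Let $X(\theta)$ be the right side of (6) with $\Xi$ in place of $Z(t)$. Following [7], define

$$\Phi(y,\zeta)=f(y)+\tfrac\alpha2\langle y,Ly\rangle+\langle\eta,Ly\rangle+\tfrac12\|\bar\mu\|^2-\tfrac12\|\mu\|^2.$$

By (2) and the feasibility of $y^*$,

$$\Phi(y,0)\ge f(y),\qquad \Phi(y^*,\zeta)\le f(y^*). \tag{7}$$

**Lemma 3** If $\mathcal G$ is detailed-balanced, then $X=(-\nabla_y\Phi,\nabla_\zeta\Phi)$, with gradients taken for $\langle\cdot,\cdot\rangle_\alpha$. For all $\theta,\theta'$,

$$\Phi(y,\zeta')-\Phi(y',\zeta)+\tfrac m2\|y-y'\|^2\le-\langle\theta-\theta',X(\theta)\rangle_\alpha. \tag{8}$$

**Proof 2** The first claim follows by differentiation, since $L$ is self-adjoint. The function $\Phi$ is $m$-strongly convex in $y$, because $\|\cdot\|\le|\cdot|$ and every term after $f$ is convex in $y$. It is concave in $\zeta$, because it is linear in $\eta$ and each component of $\bar\mu-\mu=\max(g(y),-\mu)$ is nonincreasing in its own multiplier. Adding the two tangent inequalities at $\theta$ gives (8). ∎

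**Theorem 1** Let Assumptions 1–4 hold and let $\mathcal G$ be detailed-balanced. For every $\alpha>0$ and every initial value $(y(0),\eta(0),\mu(0))$, the solution of (6) exists for all $t\ge0$ and $y(t)\to y^*$.

**Proof 3** First consider a solution of $\dot\theta=X(\theta)$. We use (8) three times.

*The speed does not increase.* Adding (8) to its copy with $\theta,\theta'$ exchanged gives

$$\langle\theta-\theta',X(\theta)-X(\theta')\rangle_\alpha\le-m\|y-y'\|^2. \tag{9}$$

Apply this to $\theta(\cdot+h)$ and $\theta(\cdot)$, integrate, divide by $h^2$ and let $h\to0$. For $s\le t$,

$$\|\dot\theta(t)\|_\alpha^2+2m\int_s^t\|\dot y\|^2\le\|\dot\theta(s)\|_\alpha^2.$$

Hence the solution is global, $\|\dot\theta\|_\alpha$ is nonincreasing, and $\dot y$ is square integrable.

*The speed is square integrable.* Taking $\theta'=(y^*,\zeta)$ in (8) and using (7) gives

$$\Phi(\theta)\le f(y^*)+\|\dot y\|^2/(2m).$$

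So $\Phi(\theta(t))$ is bounded above. Since $\frac d{dt}\Phi=\|\dot\theta\|_\alpha^2-2\|\dot y\|^2$, we obtain $\int_0^\infty\|\dot\theta\|_\alpha^2<\infty$. The speed is monotone, so $\|\dot\theta(t)\|_\alpha=o(t^{-1/2})$. By Cauchy–Schwarz, $\|\theta(t)\|_\alpha=O(t^{1/2})$.

*The output converges.* Taking $\theta'=(y^*,0)$ in (8) and using (7) gives

$$f(y)-f(y^*)\le\|\theta-(y^*,0)\|_\alpha\|\dot\theta\|_\alpha\to0.$$

Thus $y$ is bounded, and its cluster points have cost at most $f(y^*)$. They are feasible, because $\alpha Ly=\dot\eta\to0$ and $g(y)\le\dot\mu\to0$. Therefore $y\to y^*$.

Now let $\theta$ solve (6). By (3), $\dot\theta=X(\theta)+E(t)$ with $\|E\|_\alpha\le ce^{-\sigma t}(1+\|y\|)$. Let $\theta^T$ be the solution of the autonomous system that agrees with $\theta$ at time $T$. By (9),

$$\|\theta(t)-\theta^T(t)\|_\alpha\le\int_T^t\|E\|_\alpha\qquad(t\ge T). \tag{10}$$

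Take $T=0$. The output of $\theta^0$ is bounded, so Gronwall's inequality bounds $y$. Hence $\theta$ is global and $E$ is integrable. For arbitrary $T$, (10) now gives

$$\limsup_{t\to\infty}\|y(t)-y^*\|\le\int_T^\infty\|E\|_\alpha.$$

Letting $T\to\infty$ finishes the proof. ∎

**Remark 3** The monotonicity (9) of a saddle field is due to Rockafellar, [15]. The decrease of speed and estimate (10) are standard for monotone flows, [16]. When multipliers exist, convergence of the autonomous flow is also standard, see [2], [8]. Here the upper bound on $\Phi$ replaces the existence of an equilibrium.

### 4.2 General Digraphs

Put $\tilde y=y-y^*$, $g^*=g(y^*)$ and $J_*=J(y^*)$. The next inequality is the usual estimate for the multiplier terms, used also in [1].

**Lemma 4** If $\mu^*\ge0$ and $\langle\mu^*,g^*\rangle=0$, then

$$\langle\tilde y,J(y)^\top\bar\mu-J_*^\top\mu^*\rangle\ge\langle\mu-\mu^*,\dot\mu\rangle+\|\dot\mu\|^2.$$

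**Proof 4** By convexity of $g$, the left side is at least $\langle\bar\mu-\mu^*,g(y)-g^*\rangle$. We have $\mu^*=(\mu^*+g^*)^+$, and $(a^+-b^+)(a-b)\ge(a^+-b^+)^2$ for real $a,b$. So this quantity is at least $\langle\bar\mu-\mu^*,\bar\mu-\mu\rangle$, which equals the right side. ∎

**Theorem 2** Let Assumptions 1–4 hold, and suppose that some $s\in\mathbb R^d$ satisfies $g_i(s)<0$ for all $i$ (Slater's condition). For each $R>0$ there is $\alpha_0$, depending on $R$, the graph and the functions, with the following property. If $\alpha\ge\alpha_0$, $\mu(0)\ge0$ and $\|y(0)\|+\|\eta(0)\|+\|\mu(0)\|\le R$, then the solution of (6) is global and $y(t)\to y^*$ exponentially.

**Proof 5** Define

$$b(\mu)=\Xi^{-1}\nabla f(y^*)+J_*^\top\mu,\qquad M=\{\mu\ge0:\ Pb(\mu)=0,\ \langle\mu,g^*\rangle=0\}.$$

A vector $\mu$ lies in $M$ exactly when $(\xi_i\mu_i)_i$ is a KKT multiplier of (5). So $M$ is nonempty and compact. Let $\mu^*(t)$ be the projection of $\mu(t)$ onto $M$ in the norm (1), and put $\delta=\|\mu-\mu^*\|$.

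Let $\Lambda=L+P$, so that $\Lambda L=L^2$ and $\langle v,\Lambda v\rangle\ge\sigma\|v\|^2$. Adapting the change of variables in [4], set

$$e=b(\mu)+L\eta+\Lambda\tilde y,\qquad V=\tfrac12\big(\|\tilde y\|^2+\delta^2+\varepsilon\|e\|^2\big),$$

where $\varepsilon\in(0,1]$ is chosen below. Also put

$$D^2=\|\tilde y\|^2+\|\dot\mu\|^2,\qquad h=(Z^{-1}-\Xi^{-1})\nabla f(y^*).$$

By (3), $h$ decays exponentially. Choose $V_0$, independent of $\alpha$ and $\varepsilon$, such that $V(0)+m^{-1}\int_0^\infty\|h\|^2\le V_0-1$ for all admissible initial values. While $V\le V_0$, the pair $(y,\mu)$ stays in a fixed compact set. We work on this time interval, where the constants $c,c_1,c_2$ below are independent of $\alpha$ and $\varepsilon$.

First we bound $\delta$. We have $Pb(\mu)=Pe-P\tilde y$. For each scalar component $k$,

$$\mu_k|g_k^*|\le c\min(\mu_k,|g_k^*|)=c\,|(\mu_k+g_k^*)^+-\mu_k|\le cD.$$

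Lemma 1 therefore gives

$$\delta\le c(\|e\|+D). \tag{11}$$

For any vector $\mu'$, the first equation of (6) can be written

$$\dot y=-q(\mu')-\big(b(\mu')+L\eta\big)-\alpha L\tilde y-h, \tag{12}$$

where $q(\mu')=Z^{-1}(\nabla f(y)-\nabla f(y^*))+J(y)^\top\bar\mu-J_*^\top\mu'$.

Take $\mu'=\mu$. Then $\|q(\mu)\|\le cD$, since $\bar\mu=\mu+\dot\mu$. The terms containing $\alpha$ cancel in $\dot e$, leaving

$$\dot e=-\Lambda e+J_*^\top\dot\mu+\Lambda\big(\Lambda\tilde y-q(\mu)-h\big).$$

Young's inequality gives

$$\langle e,\dot e\rangle\le-\tfrac\sigma2\|e\|^2+c_1(D^2+\|h\|^2). \tag{13}$$

Next take $\mu'=\mu^*$. The vector $w=b(\mu^*)+L\eta$ satisfies $Pw=0$. It equals $e-\Lambda\tilde y-J_*^\top(\mu-\mu^*)$, so $\|w\|\le c(\|e\|+D)$ by (11). By (2),

$$-\langle\tilde y,w+\alpha L\tilde y\rangle\le\|w\|^2/(4\alpha\sigma).$$

Combine this with Lemma 4, the bound $z_i^i\le1$, and $\frac d{dt}\frac12\delta^2=\langle\mu-\mu^*,\dot\mu\rangle$. We obtain

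$$\frac d{dt}\,\frac{\|\tilde y\|^2+\delta^2}2\le-\frac m2D^2+\frac{\|h\|^2}{2m}+\frac{c_2}\alpha(\|e\|^2+D^2). \tag{14}$$

Choose $\varepsilon$ with $\varepsilon c_1\le m/8$, and then $\alpha_0$ with $c_2/\alpha_0\le\min(m/8,\varepsilon\sigma/4)$. For $\alpha\ge\alpha_0$, (11), (13) and (14) yield

$$\dot V\le-\frac m4D^2-\frac{\varepsilon\sigma}4\|e\|^2+\frac{\|h\|^2}m\le-\gamma V+\frac{\|h\|^2}m$$

for some $\gamma>0$. Hence $V$ never reaches $V_0$. Then $y$, $\mu$ and $\dot\eta$ stay bounded, so the solution is global. The last inequality shows that $V$ decays exponentially. ∎

## 5 Counterexamples

In both examples the agents are single integrators, $A_j=0$ and $B_j=C_j=I_d$, so Assumption 4 holds. We identify $\mathbb R^{2n}$ with $\mathbb C^n$, write $\mathrm i$ for the imaginary unit, and write ${}^{\mathsf H}$ for the conjugate transpose.

### 5.1 One Problem for Which Every Gain Fails

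**Theorem 3** Take the directed six-cycle $(Ly)_j=y_j-y_{j+1}$, with indices modulo 6, and let

$$f_j(s)=\tfrac12|s|^2,\qquad g_j(s)=\tfrac12(|s|^2-1),\qquad s\in\mathbb R^2.$$

Assumptions 1–4 and Slater's condition hold, and $y^*=0$. For every $\alpha>0$, there is a solution of (6) with $\mu(0)\ge0$ such that $\int_0^t|y_j|^2>t-2$ for all $j$ and all $t\ge0$. In particular, $y(t)\not\to y^*$.

**Proof 6** By symmetry, all $z_j^j$ equal one function $p(t)$. By (3), $1\le1/p\le\kappa$ for some constant $\kappa$. Let $\lambda=e^{\mathrm i\pi/3}$, so that $1-\bar\lambda=\lambda$ and $-\lambda^2=\bar\lambda$. The substitution

$$y_j=\bar\lambda^ju,\qquad \eta_j=-\bar\lambda^{j+1}w,\qquad \mu_j=\mu$$

reduces (6) to

$$\dot u=w-(k+\alpha\lambda)u,\qquad \dot w=\alpha\bar\lambda u,\qquad \dot\mu=\max\big\{\tfrac12(|u|^2-1),-\mu\big\}, \tag{15}$$

where $k=1/p+\mu+\dot\mu$. Since $\dot\mu\ge-\frac12$, we have $k\ge\mu\ge0$. So $|u|^2+|w|^2$ grows at most exponentially, and solutions are global.

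Put $\ell=6\alpha+2$ and $W=3e^{\kappa+\ell+1}$. Start from $u(0)=0$, $w(0)=W$, $\mu(0)=\ell+1$. We claim that $\mu>\ell$ for all time. Otherwise let $T$ be the first time with $\mu(T)=\ell$. Then $T\ge2$ and $k\ge\ell$ on $[0,T]$. Also $\dot\mu(T)\le0$, which forces $|u(T)|\le1$.

The ratio $\rho=u/w$ satisfies

$$\dot\rho=-k\rho+1+r,\qquad r=-\alpha\lambda\rho-\alpha\bar\lambda\rho^2,\qquad\rho(0)=0.$$

As long as $t\le T$, $w\ne0$ and $|r|\le\frac12$, variation of constants gives

$$|\rho(t)-I(t)|\le\tfrac12I(t),\qquad I(t):=\int_0^t\exp\Big(-\int_s^tk\Big)ds\le\frac1\ell. \tag{16}$$

It follows that $|\rho|\le3/(2\ell)<1$, and so $|r|\le3\alpha/\ell<\frac12$. Since $\mathrm{Re}\,\bar\lambda=\frac12$, (16) also gives

$$\frac d{dt}\log|w|=\alpha\,\mathrm{Re}(\bar\lambda\rho)\ge0.$$

By continuity, (16) and $|w|\ge W$ therefore hold on all of $[0,T]$.

On $[T-1,T]$ we have $\ell\le\mu\le\ell+\frac12$. For $s$ in this interval,

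$$\int_s^Tk\le\kappa+\ell+\tfrac12+\mu(T)-\mu(s)\le\kappa+\ell+1.$$

Thus $I(T)\ge e^{-(\kappa+\ell+1)}$ and $|u(T)|\ge WI(T)/2\ge\frac32$, a contradiction.

The claim gives $\dot\mu=\frac12(|u|^2-1)$ and $\mu(t)-\mu(0)>-1$ for all $t$. Integration proves the theorem. ∎

This refutes Theorem 1 of [1]. It also shows that $\alpha_0$ in Theorem 2 cannot in general be chosen independently of $R$.

### 5.2 Necessity of Detailed Balance

The following perturbation fact is classical, cf. [17]. It accounts for the time dependence of $Z$.

**Lemma 5** Let $F$ be a constant matrix, and let $E(t)$ be continuous with $|E(t)|\le ce^{-\sigma t}$. For each solution $\chi_0$ of $\dot\chi=F\chi$ that is bounded on $[0,\infty)$, the system $\dot\chi=(F+E(t))\chi$ has a solution on $[0,\infty)$ with $\chi-\chi_0\to0$.

**Proof 7** Choose $\gamma\in(0,\sigma)$ such that $F_\gamma=F+\gamma I$ has no eigenvalue on the imaginary axis. Let $\Pi_-,\Pi_+$ be its stable and unstable spectral projections. Set $\Gamma(t)=e^{F_\gamma t}\Pi_-$ for $t>0$ and $\Gamma(t)=-e^{F_\gamma t}\Pi_+$ for $t<0$. Then $\Gamma$ is integrable. For large $T$, the map

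$$Y\mapsto\int_T^\infty\Gamma(\cdot-s)E(s)\big(Y(s)+e^{\gamma s}\chi_0(s)\big)ds$$

is a contraction on the bounded continuous functions on $[T,\infty)$. Its fixed point gives the solution $\chi=\chi_0+e^{-\gamma t}Y$, which extends back to $t=0$ by linearity. ∎

**Theorem 4** Let $\mathcal G$ be strongly connected but not detailed-balanced. There exist $\alpha>0$, strongly convex quadratic costs on $\mathbb R^4$, feasible linear constraints, and an initial value with $\mu(0)\ge0$, for which the output $y(t)$ of (6) does not converge.

**Proof 8** We construct an undamped oscillation in three steps.

*Its shape.* Extend (1) to $\mathbb C^N$, conjugate-linearly in the first argument. Write $L=S+U$ with $S$ self-adjoint and $U$ skew-adjoint. The matrix $U$ is real and nonzero, and $U\mathbf1=0$. Hence $Up=-\mathrm i\tau p$ for some $\tau>0$ and some nonconstant $p$. By (2),

$$\mathrm{Im}\langle p,L^2p\rangle=-2\tau\langle p,Sp\rangle=:-a<0.$$

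Also by (2), the range of $L^2$ on $\mathbb R^N$ is $\ker P$. So there is a real vector $b$ with

$$(L^2b)_j=-a-\mathrm{Im}\big(\bar p_j(L^2p)_j\big).$$

The nonzero vectors $\phi_j=\mathrm{col}(p_j,1+\mathrm ib_j)\in\mathbb C^2$ then satisfy

$$\mathrm{Im}\big(\phi_j^{\mathsf H}(L^2\phi)_j\big)=-a\quad\text{for every }j. \tag{17}$$

*The coefficients.* For $\omega\in(0,1]$, write

$$-(L^2\phi)_j-\mathrm i\omega(L\phi)_j=v_j+\mathrm is_j\phi_j,$$

where the real number $s_j$ is chosen to make $\phi_j^{\mathsf H}v_j$ real. By (17), $s_j\to a/|\phi_j|^2>0$ as $\omega\to0$. The Hermitian matrices

$$Q_j=\frac{v_j\phi_j^{\mathsf H}+\phi_jv_j^{\mathsf H}}{|\phi_j|^2}-\frac{\phi_j^{\mathsf H}v_j}{|\phi_j|^4}\,\phi_j\phi_j^{\mathsf H}$$

satisfy $Q_j\phi_j=v_j$. Their norms are less than some $\beta$ independent of $\omega$. Set

$$\alpha=\omega^2/\beta,\qquad K_j=\alpha(Q_j+\beta I),\qquad H_j=(\alpha s_j/\omega)I-K_j.$$

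Fix $\omega$ so small that $s_j/\omega>2\beta$ for all $j$. Then all $K_j$ and $H_j$ are positive definite. With $K=\mathrm{diag}(K_j)$ and $H=\mathrm{diag}(H_j)$, substitution gives

$$\big[-\omega^2I+\mathrm i\omega(H+K+\alpha L)+K+\alpha L^2\big]\phi=0. \tag{18}$$

*The trajectory.* Consider the linear system

$$\dot y=-(Z^{-1}\Xi H+K+\alpha L)y-\nu-L\eta,\qquad\dot\eta=\alpha Ly,\qquad\dot\nu=Ky. \tag{19}$$

When $Z$ is replaced by $\Xi$, (18) shows that it has the periodic solution

$$y=e^{\mathrm i\omega t}\phi,\qquad\eta=\alpha Ly/(\mathrm i\omega),\qquad\nu=Ky/(\mathrm i\omega).$$

By (3) and Lemma 5, (19) itself has a bounded solution with $y-e^{\mathrm i\omega t}\phi\to0$.

Regard $H_j$ and $G_j=(K_j/2)^{1/2}$ as real symmetric $4\times4$ matrices, and define

$$f_j(s)=\tfrac12\xi_js^\top H_js,\qquad g_j(s)=\mathrm{col}(G_js,-G_js).$$

Assumptions 2 and 3 hold, and $s=0$ is feasible. Put

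$$\mu_j=\kappa\mathbf1+\tfrac12\mathrm{col}(G_j^{-1}\nu_j,-G_j^{-1}\nu_j),$$

with the constant $\kappa$ so large that $\mu\ge0$ and $\mu+g(y)\ge0$ for all time. Then $\dot\mu=g(y)=\bar\mu-\mu$ and $J^\top\bar\mu=\nu+Ky$. Hence $(y,\eta,\mu)$ solves (6), and $y$ does not converge. ∎

**Remark 4** These paired constraints admit KKT multipliers and are allowed by Assumptions 1–4. Unlike the constraints in Theorem 3, they do not satisfy Slater's condition.

## 6 Conclusion

Fix a strongly connected digraph. By Theorems 1 and 4, the outputs of the algorithm of [1] converge to the optimum for all feasible problems satisfying Assumptions 2–4, all gains and all initial values exactly when the digraph is detailed-balanced. In that case convergence follows from the single inequality (8). On other digraphs, Slater's condition and a sufficiently large gain give exponential convergence from a prescribed bounded set of initial values. The six-cycle shows that there need not be any gain that works for all initial values.

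A natural next question is whether an adaptive gain restores global convergence on every strongly connected digraph.

## References

[1] Z. Yang, W. Yu, and Z. Gao, Distributed optimization algorithms for heterogeneous linear multi-agent systems with inequality constraints, published October 20, 2023.

[2] K. J. Arrow, L. Hurwicz, and H. Uzawa, *Studies in Linear and Non-Linear Programming*, Stanford University Press, 1958.

[3] J. Wang and N. Elia, Control approach to distributed optimization, in *48th Annual Allerton Conference on Communication, Control, and Computing*, pp. 557-561, 2010.

[4] B. Gharesifard and J. Cortés, Distributed continuous-time convex optimization on weight-balanced digraphs, *IEEE Transactions on Automatic Control*, Vol. 59, No. 3, pp. 781-786, 2014.

[5] Y. Zhu, W. Yu, G. Wen, and W. Ren, Continuous-time coordination algorithm for distributed convex optimization over weight-unbalanced directed networks, *IEEE Transactions on Circuits and Systems II*, Vol. 66, No. 7, pp. 1202-1206, 2019.

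[6] W. Li, P. J. Antsaklis, and H. Lin, Primal-dual algorithm for distributed optimization: A dissipativity-based perspective, arXiv:2602.07196, 2026.

[7] R. T. Rockafellar, A dual approach to solving nonlinear programming problems by unconstrained optimization, *Mathematical Programming*, Vol. 5, pp. 354-373, 1973.

[8] Y. Tang, G. Qu, and N. Li, Semi-global exponential stability of augmented primal-dual gradient dynamics for constrained convex optimization, arXiv:1903.09580, 2019.

[9] I. K. Ozaslan, P. Patrinos, and M. R. Jovanović, Stability of primal-dual gradient flow dynamics for multi-block convex optimization problems, arXiv:2408.15969, 2024.

[10] R. Andrews, J. Carpentier, and A. Taylor, Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms, arXiv:2506.22428, 2025.

[11] A. De Marchi, T. Hoheisel, and P. Mehlitz, Augmented Lagrangian methods for fully convex composite optimization, arXiv:2511.07117, 2025.

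[12] L. Li, Y. Yu, X. Li, and L. Xie, Exponential convergence of distributed optimization for heterogeneous linear multi-agent systems over unbalanced digraphs, *Automatica*, 2022, doi:10.1016/j.automatica.2022.110259.

[13] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[14] A. J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, Vol. 49, pp. 263-265, 1952.

[15] R. T. Rockafellar, Monotone operators associated with saddle-functions and minimax problems, *Proceedings of Symposia in Pure Mathematics*, Vol. 18, Part 1, pp. 241-250, 1970.

[16] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.

[17] E. A. Coddington and N. Levinson, *Theory of Ordinary Differential Equations*, McGraw-Hill, 1955.
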